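\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
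\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[One Transient Suffices]{One Transient Suffices: Optimal Community Recovery in the Kuramoto Model via Lead Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recordings of a networked system, such as the brain, usually cover few of its units and none of its connections. How much information about the communities of the network is lost in this way? We study this question for the \emph{Kuramoto Stochastic Block Model} (KSBM) with $N$ oscillators, $n$ communities, Gaussian frequencies, and edge probabilities $a\log N/N$ within and $b\log N/N$ between communities. The data is one lead matrix, computed from one synchronizing transient of $N^\alpha$ of the oscillators. We prove that a spectral algorithm recovers the communities of these oscillators exactly when $I=(\sqrt a-\sqrt b)^2/n$ exceeds $\alpha$, and makes $N^{\alpha-I+o(1)}$ errors when $I<\alpha$. No estimator has a better threshold or error exponent, even if it is given the entire graph. The result holds throughout the connected regime for degree-normalized coupling. For uniform coupling it holds under an explicit condition on the minimum degree, which is automatic above the threshold for two fully observed communities. In contrast, we prove that the steady state, even when fully observed, classifies only as well as a one-dimensional Gaussian mixture, and no better than chance when the communities share their mean frequency. Along the way, we show that these block models are globally synchronizing above the connectivity threshold.
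\end{abstract}

\maketitle

\section{Introduction}

The interactions in a physical or biological network are often hidden, while the activity that they produce can be measured. Inferring the first from the second is a basic task in the analysis of multivariate time series. For communities, there is a natural benchmark for any such inference: the accuracy that could be reached if the network itself were known.

\subsection{Motivation: Partial Recordings}

A neural recording follows a small fraction of the neurons in a circuit, and most of the recorded neurons are not connected to one another. The event of interest may occur only once, and at an irregular pace. With this setting in mind, Nguy\^en, Lee and Stolz~\cite{NLS} proposed to estimate communities from the \emph{lead matrix}~\cite{BS}, the antisymmetric part of the second level of the path signature, which does not depend on how time is parametrized. In simulations of the \emph{Kuramoto Stochastic Block Model} (KSBM), they observed exact recovery from the transient regime, including in cases where the steady state failed.

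They left open the conditions for exact or partial recovery, and they asked for the thresholds beyond which recovery is impossible when only some oscillators are observed. Their experiments raise a third question: is the failure in the steady state a defect of the estimator, or is the information absent? We address these three questions for graphs of logarithmic degree, where the threshold for exact recovery lies.

\subsection{Community Detection from Dynamics}

When the graph is observed, the limits are known. For $n$ symmetric communities with edge probabilities $a\log N/N$ and $b\log N/N$, the threshold for exact recovery is $I:=(\sqrt a-\sqrt b)^2/n=1$~\cite{ABH,MNS,AS}, and the best possible fraction of errors is $N^{-I+o(1)}$~\cite{ZZ}. For two communities, the threshold is attained by eigenvectors of the adjacency matrix~\cite{AFWZ} and of the Laplacian~\cite{DLS}.

Arenas \emph{et al.}~\cite{ADP} argued, through simulations and linearization, that the approach to synchrony exposes the slow Laplacian modes and hence the communities. Rigorous versions of this idea mostly concern linear dynamics. Becchetti \emph{et al.}~\cite{BCNPT} read two communities from the late increments of one run of an averaging process, approximately in the block model and exactly in a regular variant of it. For more communities they use several runs in parallel. Xing and Johansson~\cite{XJ} obtain almost exact recovery of two communities from one gossip trajectory, at degrees much larger than $\log N$. Schaub \emph{et al.}~\cite{SST} use many independent trajectories, and Wai \emph{et al.}~\cite{WEOS} treat hidden nodes using many graph signals. Xing \emph{et al.}~\cite{XBJ} give conditions under which clustering an equilibrium of a nonlinear opinion model does or does not achieve almost exact recovery. To our knowledge, no earlier result reaches the threshold of the full graph from one trajectory of a nonlinear system, or from a vanishing fraction of its nodes.

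\subsection{Contribution 1: Transient Dynamics of the Sparse KSBM}

We describe the relaxation of the KSBM to its phase-locked state without any mean-field or Gaussian closure. The relaxation is governed by $n-1$ slow modes. We show that the value of these modes at \emph{every} oscillator encodes its numbers of neighbors in the various communities, whether or not those neighbors are recorded. This step adapts the leave-one-out method of~\cite{AFWZ,DLS} (see also~\cite{LeiL}) to a Laplacian whose weights solve a random nonlinear equation.

Two further difficulties come from having only one trajectory. First, the $n-1$ decay rates coincide in the mean-field limit. If they were equal, the trajectory would approach the locked state along one direction and hide the other $n-2$. We prove that the randomness of the graph separates them. Second, every slow mode must still be present after the nonlinear part of the dynamics, and we prove a lower bound on each amplitude.

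We also prove that these graphs are globally synchronizing for all $n$ and all $a>b>0$ above the connectivity threshold. This was known for Erd\H{o}s--R\'enyi graphs~\cite{ABKSST}. The spectral criterion of McRae~\cite[Theorem 3.4]{McRae} covers weak community structure, namely $a<(n+1)b$.

\subsection{Contribution 2: Sharp Limits for Community Estimation}

Our main result is that one transient lead matrix of $N^\alpha$ oscillators recovers their communities exactly when $I>\alpha$, and that no estimator can do so when $I<\alpha$, even one that knows the whole graph (Corollary~\ref{cor:threshold}). Below the threshold, the error exponent is also optimal. For $\alpha<1$, almost every recorded oscillator has no recorded neighbor. The activity of the recorded oscillators therefore reveals communities that a complete map of the connections among them would miss. The link between the slow modes and the lead matrix is de Bruijn's Pfaffian formula~\cite{dB}, whose role in the theory of signatures is described in~\cite{ALM}.

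We then compute the best accuracy attainable from the steady state (Theorem~\ref{thm:steady}). It is bounded away from one, and it is the accuracy of a random guess when the mean frequencies are equal. No choice of estimator can thus remove the need for transient data observed in~\cite{NLS}.

\subsection{Outline}

Section~\ref{sec:dynamics} defines the model and states our results on its dynamics. Section~\ref{sec:detection} gives the algorithm, the sharp threshold and the limit for the steady state. Section~\ref{sec:discussion} discusses what remains open. The proofs are in Appendix~\ref{apx}.

\section{The Sparse KSBM and its Dynamics}\label{sec:dynamics}

\subsection{Sparse Kuramoto Stochastic Block Model}

Fix $n\ge2$ and $a>b>0$, and put
\begin{gather*}
\varrho=\frac{a+(n-1)b}{n},\qquad d=\varrho\log N,\qquad \lambda=\frac b\varrho,\qquad\beta=1-\lambda,\\
I=\frac{(\sqrt a-\sqrt b)^2}{n},\qquad J=\varrho-b-b\log\frac\varrho b .
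\end{gather*}
We use the KSBM of~\cite{NLS} with an undirected graph, random labels and one coupling constant. We also allow the common variant in which each oscillator averages its inputs.

\begin{definition}\label{def:ksbm}
(Sparse KSBM)\\
Fix $\mu\in\R^n$ and $\sigma\ge0$, with $\mu_1=\dots=\mu_n\ne0$ if $\sigma=0$. Let $\kappa\ge1$, possibly depending on $N$.
\begin{itemize}
\item The \emph{labels} $\phi(i)$, $i\in[N]$, are independent and uniform on $[n]$, and $G_r=\phi^{-1}(r)$.
\item Given $\phi$, the symmetric \emph{adjacency matrix} $A$ has independent edges, with probability $p=a\log N/N$ within communities and $q=b\log N/N$ between them. Node $i$ has degree $d_i$, and $d_{ir}$ neighbors in $G_r$.
\item The \emph{intrinsic frequencies} are $\omega_i=\mu_{\phi(i)}+\sigma\xi_i$, where $\xi$ is a standard Gaussian vector independent of $(\phi,A)$.
\item The \emph{coupling} of $j$ to $i$ is $\kappa A_{ij}d/w_i$, where either $w_i=d$ for all $i$ (\emph{uniform coupling}) or $w_i=d_i$ for all $i$ (\emph{normalized coupling}).
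\item Given $(\phi,A,\omega)$, the \emph{initial phases} $\theta_i^0$ are independent. Their densities on the circle are at most $N$ and depend only on $(A,\omega)$.
\end{itemize}
\end{definition}

The last item covers uniform initial phases, as well as a random pulse applied to a locked state. Let $\Gamma=\kappa d$ and $\nu=\omega/\Gamma$. Measuring time in units of $1/\Gamma$, the phases $\Theta=(\theta_i)_{i\in[N]}$, lifted to $\R^N$, satisfy
\begin{equation}\label{eq:kuramoto}
\dot\theta_i=\nu_i+\frac1{w_i}\sum_jA_{ij}\sin(\theta_j-\theta_i).
\end{equation}
Unless stated otherwise, we assume the following.

\begin{hypothesis}\label{hyp}
(Minimum Degree)\\
We have $\varrho>1$. If the coupling is uniform, we also have $J>1$.
\end{hypothesis}

Here $\varrho=1$ is the connectivity threshold. The condition $J>1$ ensures that no oscillator relaxes more slowly on its own than the communities relax towards each other (Remark~\ref{rem:J}).

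We write \emph{whp} for ``with probability tending to one as $N\to\infty$''. Unmarked norms are Euclidean or operator norms. We set $W=\diag(w_i)$ and $\langle x,x'\rangle_w=x^TWx'/d$. Constants $c,C>0$ may change from line to line. They depend only on $n,a,b,\mu,\sigma$ and the angle $\vartheta$ below.

\subsection{Analysis of the Dynamics}

\subsubsection{Gathering Time}
Our results apply whenever the oscillators eventually enter a half circle.

\begin{definition}
(Gathering Time)\\
Fix $\vartheta\in(0,\pi)$. The \emph{gathering time} $\tau\in[0,\infty]$ is the first time at which all phases lie in a closed arc of length $\vartheta$. We put $t_*=\tau+\log(\kappa N)$.
\end{definition}

If the initial phases are drawn from such an arc, then $\tau=0$. For phases spread over the whole circle, we have the following result, which needs only $\varrho>1$.

\begin{theorem}\label{thm:global}
(Global Synchronization)\\
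If $\sigma=0$, then whp the graph is such that almost every initial condition converges to phase synchrony. In particular, $\tau<\infty$ whp. If $\sigma>0$ and the initial phases are uniform, there is a sequence $\kappa_0(N)$ such that $\tau<\infty$ whp whenever $\kappa\ge\kappa_0(N)$.
\end{theorem}
\begin{proof}
Appendix~\ref{apx:global}.
\end{proof}

\subsubsection{Steady State and Slow Modes}
A \emph{steady state} is a solution $y+\Omega t\one$ of~\eqref{eq:kuramoto} with $\sum_iy_i=0$. The linearization at such a solution is $\dot x=-Hx$, where
\begin{equation}\label{eq:H}
(Hx)_i=\frac1{w_i}\sum_jA_{ij}\cos(y_i-y_j)(x_i-x_j).
\end{equation}
The matrix $H=H(A,y)$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$. Let $\lambda_0\le\lambda_1\le\cdots$ be its eigenvalues, and $v_0,v_1,\dots$ eigenvectors that are orthonormal for this inner product. We call $v_1,\dots,v_{n-1}$ the \emph{slow modes} and collect them in an $N\times(n-1)$ matrix $V$ with rows $V_i$.

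\begin{theorem}\label{thm:modes}
(Slow Modes)\\
There is a constant $\delta>0$ such that whp the following hold.
\begin{enumerate}
\item There is a unique steady state with $\max_{i,j}|y_i-y_j|\le1$, and it satisfies $\|y\|_\infty\le Cd^{-1/2}$.
\item We have $\lambda_0=0$, $\lambda_k=\lambda+o(1)$ for $1\le k<n$, and $\lambda_n\ge\lambda+3\delta$.
\item There are $\bu_1,\dots,\bu_n\in\R^{n-1}$ with $\langle\bu_r,\bu_s\rangle=n\one_{r=s}-1$ such that
\[
\max_{i\in[N]}\big\|\sqrt N\,V_i-\bmm_i\big\|=o(1),\qquad\text{where }\ \bmm_i=\frac{\sum_rd_{ir}\bu_r}{d_i-\lambda w_i}.
\]
\item We have $|\lambda_k-\lambda_l|\ge1/(Nd)$ for $0\le k<l<n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendices~\ref{apx:modes} and~\ref{apx:gap}.
\end{proof}

The $\bu_r$ form a regular simplex, and the vertex nearest to $\bmm_i$ is that of the community in which $i$ has the most neighbors. By (4), different slow modes decay at different rates.

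\subsubsection{Transient Regime}
One trajectory excites all of the slow modes.

\begin{theorem}\label{thm:transient}
(Transient Expansion)\\
There is a constant $K_0$ such that whp the following holds. If $\tau<\infty$, then for all $t\ge K_0t_*$,
\[
\dot\Theta(t)=\Omega\one+\sum_{k=1}^{n-1}c_ke^{-\lambda_kt}v_k+\cE(t),\qquad\|\cE(t)\|\le e^{K_0t_*}e^{-(\lambda+3\delta)t},
\]
where $e^{-t_*}\le|\Omega|\le1$ and $e^{-K_0t_*}\le|c_k|\le e^{K_0t_*}$ for every $k$.
\end{theorem}
\begin{proof}
Appendix~\ref{apx:transient}.
\end{proof}

\section{Lead Matrices for Optimal Community Detection}\label{sec:detection}

\subsection{Lead Matrix and Algorithm}

We record a deterministic set $S\subseteq[N]$ of $M$ oscillators, where $M\to\infty$ at any rate.

\begin{definition}
(Windowed Lead Matrix~\cite{BS,NLS})\\
For $i,j\in S$, the lead matrix of the window $[T,T+h]$ has entries
\[
L^{T,h}_{ij}=\frac12\int_T^{T+h}\!\!\int_T^{T+h}\sgn(t-s)\,\dot\theta_i(s)\,\dot\theta_j(t)\,ds\,dt .
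\]
\end{definition}

Our algorithm, \emph{spectral lead clustering}, takes as input only $n$ and a matrix $\hat L\in\R^{S\times S}$.
\begin{enumerate}
\item Center the columns, that is, form $\Pi\hat L$ with $\Pi=\Id-\one\one^T/M$.
\item Let $U\in\R^{S\times(n-1)}$ hold the top $n-1$ left singular vectors of $\Pi\hat L$, and let $\bx_i=\sqrt M\,U_i$.
\item Choose medoids $i_1,\dots,i_n\in S$ that minimize $\sum_{i\in S}\min_r\|\bx_i-\bx_{i_r}\|^2$, and assign each oscillator to its nearest medoid.
\end{enumerate}
For fixed $n$ this takes polynomial time. The algorithm of~\cite{NLS} applies medoids to the columns of the lead matrix directly. We add the second step because the singular values of a late lead matrix have very different sizes, and the small ones carry information.

\subsection{Recovery in the Transient Regime}

Errors are always counted after the most favorable permutation of the $n$ labels.

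\begin{theorem}\label{thm:main}
(Recovery from One Lead Matrix)\\
There is a constant $K$ such that, for every $\epsilon>0$, whp the following holds. If $\tau<\infty$, then for every $T\ge Kt_*$, every $h\in[1,N]$ and every $\hat L$ with
\[
\max_{i,j\in S}|\hat L_{ij}-L^{T,h}_{ij}|\le e^{-2T},
\]
spectral lead clustering misclassifies at most $MN^{-I+\epsilon}$ oscillators of $S$.
\end{theorem}
\begin{proof}
Appendix~\ref{apx:main}.
\end{proof}

The matching lower bound is a version, for a subset of the nodes, of the converses in~\cite{ABH,MNS,ZZ}. It does not need Hypothesis~\ref{hyp}.

\begin{theorem}\label{thm:converse}
(Converse)\\
Let $M=N^{\alpha+o(1)}$ with $I<\alpha\le1$, and let $\epsilon>0$. Every estimator that is a function of $(A,\omega,\theta^0)$ misclassifies at least $N^{\alpha-I-\epsilon}$ oscillators of $S$ whp.
\end{theorem}
\begin{proof}
Appendix~\ref{apx:converse}.
\end{proof}

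\begin{corollary}\label{cor:threshold}
(Sharp Threshold under Partial Observation)\\
Suppose that $\tau<\infty$ whp and $M=N^{\alpha+o(1)}$. If $(\sqrt a-\sqrt b)^2>n\alpha$, then one lead matrix as in Theorem~\ref{thm:main} recovers the communities of $S$ exactly whp. If $(\sqrt a-\sqrt b)^2<n\alpha$, it leads to $N^{\alpha-I+o(1)}$ errors, and knowledge of the graph and of all $N$ trajectories cannot lower this exponent.
\end{corollary}

\begin{remark}
For $S=[N]$, Hypothesis~\ref{hyp} often follows from the threshold condition $I>1$. This is always so for normalized coupling, since $\varrho>I$. For uniform coupling, with $x=\sqrt{a/b}$,
\[
\frac{J-I}{b}=\frac{2(x-1)}n-\log\Big(1+\frac{x^2-1}n\Big).
\]
This is nonnegative for all $x\ge1$ when $n=2$, and for all large $x$ when $n\ge3$.
\end{remark}

\begin{remark}
Let $\tau=0$, let $\kappa$ be fixed, and take $T=Kt_*$ and $h=1$. The window then ends at a bounded time in the original units, and the required precision is $N^{-C}$. Linear interpolation of samples with spacing $\eta$ and errors at most $\eta^2$ changes the lead matrix by $O(\eta)$. Hence polynomially many samples with $O(\log N)$ digits suffice, and their time stamps are not needed. For $\alpha<1/2$, the input $\hat L$ has $o(N)$ bits, so recovery cannot proceed by reconstructing the graph.
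\end{remark}

\subsection{Recovery in the Steady State}

Now suppose that the steady state $(y,\Omega)$ of all $N$ oscillators is known exactly. It determines every path signature and covariance matrix of the locked orbit. The \emph{agreement} of an estimate is the fraction of oscillators that it classifies correctly. If $\sigma=0$, then $y=0$ and nothing can be learned. For $\sigma>0$, let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$.

\begin{theorem}\label{thm:steady}
(Limit of the Steady State)\\
Let $\sigma>0$. The largest expected agreement among all functions of $(y,\Omega)$ converges to
\[
\mathsf a=\frac1n\int_\R\max_{r\in[n]}\varphi_\sigma\Big(x-\frac{\mu_r}\lambda\Big)\,dx .
\]
In particular $\mathsf a<1$, and $\mathsf a=1/n$ when $\mu_1=\dots=\mu_n$.
\end{theorem}
\begin{proof}
Appendix~\ref{apx:steady}.
\end{proof}

In the steady state, the graph thus helps only by magnifying the differences between the mean frequencies by the factor $1/\lambda$. With equal means, called the collapsed KSBM in~\cite{NLS}, one trajectory yields optimal recovery from its transient and a random guess from its limit.

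\section{Discussion}\label{sec:discussion}

In the sparse KSBM, a single transient lead matrix has the same threshold and error exponent for community recovery as the graph itself. Hidden oscillators cost nothing, since each recorded oscillator averages over all of its neighbors. This supports the suggestion in~\cite{NLS} that a locked system should be probed by random pulses, and shows that one pulse is enough for any fixed number of communities.

Our results have three main limitations. The first is precision. We have not optimized $K$, and we prove nothing for noise of constant size. The second concerns phases that start spread over the whole circle. Theorem~\ref{thm:main} applies whenever they gather, but Theorem~\ref{thm:global} gives no bound on $\tau$ or on $\kappa_0(N)$. In particular, we do not prove that uniform phases gather when $\kappa$ and $\sigma>0$ are both fixed. The third is uniform coupling with $J\le1$, where we do not know the threshold. For $J<1$, the slowest mode is no longer a community mode (Remark~\ref{rem:J}), so a different method is needed.

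We have also assumed that $n$ is known and that the communities are symmetric. The stopping rule by which~\cite{NLS} selects $n$ remains to be analyzed, as do directed and inhibitory couplings.

\appendix
\section{Proofs and Technical Results}\label{apx}

\subsection{The Graph}\label{apx:graph}

A \emph{block vector} is a vector that is constant on each community. Let $\sB$ and $\sE$ be the orthogonal projections onto the block vectors and the constant vectors. Let $\cU$ be the range of $\sB-\sE$, and put $\sP=\beta\sB+\lambda\sE$. We call a graph \emph{admissible} if $\big||G_r|-N/n\big|\le N^{2/3}$ for all $r$ and
\begin{equation}\label{eq:adm}
\|A-d\sP\|\le C_0\sqrt d,\qquad d/C_0\le d_i\le C_0d,\qquad d_i\ge(\lambda+4\delta)w_i\qquad\text{for all }i.
\end{equation}
Let $A^{(i)}$ be obtained from $A$ by deleting the edges at $i$ and joining $i$ to $i+1,\dots,i+\lceil d\rceil$ modulo $N$. Given $\phi$, it is independent of the $i$th row of $A$.

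\begin{lemma}\label{lem:adm}
There are constants $C_0$ and $0<\delta\le\min(\lambda,\beta)/6$ such that whp $A$, every $A^{(i)}$, and every graph obtained by adding a matching to $A$ are admissible.
\end{lemma}
\begin{proof}
The bound on the community sizes holds whp, and it gives $\|\E[A\mid\phi]-d\sP\|=o(1)$. By~\cite[Theorem 5.2]{LR}, a graph with independent edges of probabilities at most $C\log N/N$ satisfies $\|A-\E A\|\le C'\sqrt{\log N}$ whp. Chernoff's bound gives the upper bound on the degrees, and for $0<x<\varrho$ it gives
\[
\Prob(d_i\le x\log N)\le N^{-(\varrho-x-x\log(\varrho/x))+o(1)}.
\]
The bracket tends to $\varrho>1$ as $x\to0$, and it equals $J$ at $x=b$. A union bound therefore proves the lower bounds on the degrees. For normalized coupling the last condition in~\eqref{eq:adm} is trivial.

The modified graphs differ from $A$ by $O(\sqrt d)$ in norm. Their degrees differ from those of $A$ by at most one, except that $i$ has degree $\lceil d\rceil$ in $A^{(i)}$. It suffices to increase $C_0$ and decrease $\delta$.
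\end{proof}

For an admissible graph, $\|\cdot\|_w$ and $\|\cdot\|$ are comparable. With $D=\diag(d_i)$, the identity $\sP\one=\one$ gives
\begin{equation}\label{eq:deg}
\|(D-d)\one\|\le C\sqrt{dN},\qquad\text{and hence}\quad\|(D-d)u\|\le C\sqrt d\,\|u\|\ \text{ for block vectors }u.
\end{equation}

\begin{lemma}\label{lem:spectrum}
Let $A$ be admissible and $\|y\|_\infty\le Cd^{-1/2}$. Then $H(A,y)$ satisfies Theorem~\ref{thm:modes}(2). Moreover, the span $\cV$ of its slow modes is within angle $O(d^{-1/2})$ of $\cU$.
\end{lemma}
\begin{proof}
The cosines in~\eqref{eq:H} are $1+O(1/d)$, so $WH=D-d\sP+O(\sqrt d)$ in norm. If $\sB x=0$, then
\[
x^TWHx\ge x^TDx-C\sqrt d\,\|x\|^2\ge(\lambda+3\delta)\,x^TWx.
\]
Thus at most $n$ eigenvalues lie below $\lambda+3\delta$, and one of them is $0$. For $u\in\cU$ we have $\sP u=\beta u$, and~\eqref{eq:deg} gives
\begin{equation}\label{eq:quasi}
\|Hu-\lambda u\|\le Cd^{-1/2}\|u\|.
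\end{equation}
As $\dim\cU=n-1$, there are $n-1$ eigenvalues within $Cd^{-1/2}$ of $\lambda$. All others are at distance at least $3\delta$ from $\lambda$, so~\eqref{eq:quasi} also bounds the angle.
\end{proof}

Taking $y=0$ and $w_i=d_i$ in this lemma yields the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\sum_{i<j}A_{ij}(x_i-x_j)^2\ge cd\,\min_{t\in\R}\|x-t\one\|^2 .
\end{equation}

\begin{lemma}\label{lem:sparse}
For each $i$, let $X_i\subseteq[N]$ be a function of $(\phi,\omega,A^{(i)})$ with $|X_i|\le CN/\sqrt d$. Then whp every $i$ has at most $d/\sqrt{\log d}$ neighbors in $X_i$ in the graph $A$.
\end{lemma}
\begin{proof}
Given $(\phi,\omega,A^{(i)})$, this number is a sum of independent Bernoulli variables with total mean at most $C\sqrt d$. It exceeds $k=d/\sqrt{\log d}$ with probability at most $(eC\sqrt d/k)^k\le N^{-2}$.
\end{proof}

When we apply this lemma, a set that is undefined or too large is replaced by the empty set.

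\subsection{Global Synchronization}\label{apx:global}

The test vectors below are standard in this subject~\cite{LXB}. As in the analysis of the generalized power method~\cite{LYS}, we also use the following consequence of the triangle inequality: for complex $z,\zeta$ with $|z|=1$ and $\zeta\ne0$, and for $h\ge0$,
\begin{equation}\label{eq:phase}
\big|z-\zeta/|\zeta|\big|\le2|hz-\zeta|/|\zeta| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We use admissibility without the last condition in~\eqref{eq:adm}. Let $\theta$ be a critical point of the energy $-\sum_{i<j}A_{ij}\cos(\theta_i-\theta_j)$ with positive semidefinite Hessian, and let $z_i=e^{\imath\theta_i}$. We show that $z$ is constant. Criticality says that $(Az)_i=h_iz_i$ with $h_i$ real, and the Hessian condition reads
\begin{equation}\label{eq:hess}
\sum_ih_ix_i^2\ge\sum_{i,j}A_{ij}\cos(\theta_i-\theta_j)x_ix_j\qquad(x\in\R^N).
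\end{equation}
In particular $h_i\ge0$.

\emph{Each community is concentrated.} Add~\eqref{eq:hess} for $x=\one_{G_r}\cos\theta$ and $x=\one_{G_r}\sin\theta$, with entrywise products. Since $\sP\succeq\beta\sB\succeq0$,
\[
\sum_{i\in G_r}h_i\ge\tfrac12\one_{G_r}^TA\one_{G_r}+\tfrac12(z^2\one_{G_r})^*A(z^2\one_{G_r})\ge\big(\tfrac\beta2-o(1)\big)d|G_r| .
\]
Let $m_r$ be the value of $\sP z$ on $G_r$. As $\|Az-d\sP z\|\le C\sqrt{dN}$, we get $|m_r|\ge\beta/2-o(1)$. By~\eqref{eq:phase}, $z$ is within $o(\sqrt N)$ of the block vector with values $\zeta_r=m_r/|m_r|$.

\emph{The communities are aligned.} Let $Z=\frac1n\sum_r\zeta_r$. Then $m_r=\beta\zeta_r+\lambda Z+o(1)$, so $\im(Z\bar\zeta_r)=o(1)$. Taking $x=\one_{G_r}$ in~\eqref{eq:hess} and dividing by $d|G_r|$ gives
\[
\beta+\lambda\re(Z\bar\zeta_r)\ge\beta+\lambda/n-o(1).
\]
Hence $\zeta_r=Z/|Z|+o(1)$ for every $r$.

\emph{The alignment is exact.} Rotate so that $\sum_iz_i>0$, and put $u=z-\one$. Then $\|u\|=o(\sqrt N)$, so $\|\sP u\|_\infty=o(1)$. Also $\im\sP u=\beta\sB\im u$. Applying~\eqref{eq:phase} with $\zeta=d_i+d(\sP u)_i$ gives
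\[
|u_i|\le(\beta+o(1))\frac d{d_i}\,|(\sB\im u)_i|+\frac Cd\,|((A-d\sP)u)_i| .
\]
By~\eqref{eq:adm} and~\eqref{eq:deg}, the average of $(d/d_i)^2$ over each community is $1+o(1)$. Therefore $\|u\|\le(\beta+o(1))\|u\|$, and $u=0$.

For $\sigma=0$, equation~\eqref{eq:kuramoto} in a rotating frame is the gradient flow of this analytic energy for the metric $W$. Every trajectory converges to a critical point by {\L}ojasiewicz's theorem. On a compact manifold, the initial conditions that converge to critical points whose Hessian has a negative eigenvalue form a null set~\cite[Lemma A.1]{GLPR}. This proves the first claim.

For the second, fix $N$. As $\kappa\to\infty$, solutions of~\eqref{eq:kuramoto} converge on bounded time intervals to those with $\nu=0$. By Fatou's lemma, $\liminf_{\kappa\to\infty}\Prob(\tau<\infty)$ is at least the probability that the graph has the property in the first claim.
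\end{proof}

\subsection{Steady State and Slow Modes}\label{apx:modes}

Fix an odd $C^2$ function $f$ with $f=\sin$ on $[-1,1]$ and $1/4\le f'\le1$ on $\R$. For an admissible graph and any $\nu\in\R^N$, consider
\begin{equation}\label{eq:lock}
\cF_A(y)_i:=\sum_jA_{ij}f(y_i-y_j)=w_i(\nu_i-\Omega),\qquad\sum_iy_i=0 .
\end{equation}
Summing over $i$ forces $\Omega=\sum_iw_i\nu_i/\sum_iw_i$. By~\eqref{eq:poincare}, $\cF_A$ is the gradient of a $cd$-strongly convex function on $\one^\perp$. So~\eqref{eq:lock} has a unique solution $y(A,\nu)$, and
\begin{equation}\label{eq:mono}
\|y-y'\|\le\frac Cd\|\cF_A(y)-\cF_A(y')\|\qquad(y,y'\perp\one).
\end{equation}
In particular, $\nu\mapsto(y,\sqrt N\Omega)$ is $C^1$ and $C$-Lipschitz, and it vanishes at $0$. This gives
\begin{equation}\label{eq:second}
\E_\xi\sum_i\big(y_i^2+\nu_i^2+\Omega^2\big)\le CN/\Gamma^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(1)--(3)]
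Whp $\|\nu\|_\infty\le Cd^{-1/2}$ and $\|\nu\|\le C\sqrt N/d$. Let $y^{(i)}=y(A^{(i)},\nu)$. Replacing $A$ by $A^{(i)}$ changes $\cF_A(y)$ by at most $Cd\|y\|_\infty$ in norm. It changes $\Omega$ by at most $C\|\nu\|_\infty/N$, and $W(\nu-\Omega\one)$ by at most $Cd\|\nu\|_\infty$. By~\eqref{eq:mono},
\begin{equation}\label{eq:loo}
\|y-y^{(i)}\|\le C(\|y\|_\infty+d^{-1/2}).
\end{equation}
Since $f(x)/x\in[1/4,1]$, the $i$th equation in~\eqref{eq:lock} gives
\[
|y_i|\le Cd^{-1/2}+\frac Cd\sum_jA_{ij}|y_j|.
\]
The set $X_i=\{j:|y_j^{(i)}|>d^{-1/2}\}$ has at most $CN/d$ elements, because $\|y^{(i)}\|\le C\|\nu\|$. Split the sum according to whether $j\in X_i$. Lemma~\ref{lem:sparse}, the Cauchy--Schwarz inequality and~\eqref{eq:loo} give, for all $i$,
\[
|y_i|\le Cd^{-1/2}+\frac{C\|y\|_\infty}{\sqrt{\log d}}+\frac{C\|y-y^{(i)}\|}{\sqrt d}\le Cd^{-1/2}+o(\|y\|_\infty).
\]
Thus $\|y\|_\infty\le Cd^{-1/2}$, and $f$ can be replaced by $\sin$ in~\eqref{eq:lock}. Every steady state with differences at most $1$ solves~\eqref{eq:lock}, which proves (1). Lemma~\ref{lem:spectrum} gives (2). By~\eqref{eq:loo}, that lemma also applies to $H'=H(A^{(i)},y^{(i)})$. Let $\cV'$ be the span of the slow modes of $H'$.

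For (3), let $Q=\sqrt N\max_{1\le k<n}\|v_k\|_\infty$, so that $c\le Q\le C\sqrt N$. Let $v=\sqrt Nv_k$ for some $1\le k<n$. Replacing $A$ by $A^{(i)}$ changes the $i$th entry of $Hv$ by $O(Q)$, and $O(d)$ other entries by $O(Q/d)$. Replacing $y$ by $y^{(i)}$ then changes it by at most $CQ\|y-y^{(i)}\|$ in norm. Hence $\|(H'-\lambda_k)v\|\le CQ$, and there is $v'\in\cV'$ with $\|v-v'\|\le CQ$.

Now let $X_i$ be the set of $j$ such that $|(x-\sB x)_j|>d^{-1/4}\|x\|/\sqrt N$ for some $x\in\cV'$. The vectors $x$ of an orthonormal basis of $\cV'$ satisfy $\|x-\sB x\|^2\le C/d$, so $|X_i|\le CN/\sqrt d$. Using Lemma~\ref{lem:sparse} as before,
\[
\frac1d\sum_jA_{ij}|(v-\sB v)_j|\le\frac{2Q}{\sqrt{\log d}}+Cd^{-1/4}+\frac{C\|v-v'\|}{\sqrt d}=o(Q).
\]
The $i$th row of $Hv=\lambda_kv$ therefore becomes
\begin{equation}\label{eq:row}
(d_i-\lambda w_i)\,v(i)=(A\sB v)_i+o(dQ),
\end{equation}
uniformly in $i$. Since $\|\sB v\|_\infty\le C$ and $d_i-\lambda w_i\ge cd$, this gives $Q\le C+o(Q)$, so $Q\le C$.

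Let $\bu_r$ be the common value of the rows of $\sqrt N\,\sB V$ on $G_r$. Orthonormality of the $v_k$, Lemma~\ref{lem:spectrum} and~\eqref{eq:deg} show that
\begin{equation}\label{eq:simplex}
\sum_r\bu_r=0,\qquad\frac1n\sum_r\bu_r\bu_r^T=\Id
\end{equation}
up to $o(1)$. Move the $\bu_r$ by $o(1)$ so that~\eqref{eq:simplex} is exact. The matrix with rows $(1,\bu_r)/\sqrt n$ is then orthogonal, which gives the inner products in (3). Finally,~\eqref{eq:row} gives the stated approximation.
\end{proof}

Call $i$ \emph{ordinary} if $|d_{ir}-\E[d_{ir}\mid\phi]|\le d^{2/3}$ for all $r$. Each node is ordinary with probability $1-o(1)$. For admissible $A$,
\begin{equation}\label{eq:ordinary}
\|\bmm_i\|\le C\ \text{ for all }i,\qquad\bmm_i=\bu_{\phi(i)}+o(1)\ \text{ for ordinary }i.
\end{equation}

\subsection{Separation of the Decay Rates}\label{apx:gap}

We add a few random edges. This barely changes the law of the model, but it moves the slow eigenvalues apart. The first of the two lemmas that we need is a finite-dimensional form of Ramer's change of variables~\cite{Ramer}.

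\begin{lemma}\label{lem:shift}
Let $\xi$ be a standard Gaussian vector in $\R^N$. Let $\Delta:\R^N\to\R^N$ be $C^1$, and suppose that its derivative $\Delta'$ has Hilbert--Schmidt norm at most $\eta\le1/2$ everywhere. Then the laws of $\xi+\Delta(\xi)$ and $\xi$ are within $(\E\|\Delta\|^2+\eta^2)^{1/2}$ in total variation.
\end{lemma}
\begin{proof}
The map $\Id+\Delta$ is a diffeomorphism. By a change of variables and Gaussian integration by parts, the relative entropy of the first law with respect to the second is
\[
\E\big[\tfrac12\|\Delta\|^2+\tr\Delta'-\log\det(\Id+\Delta')\big]\le\tfrac12\E\|\Delta\|^2+\eta^2 .
\]
Now apply Pinsker's inequality.
\end{proof}

The \emph{gap} of a symmetric matrix is the least difference between consecutive eigenvalues, counted with multiplicity.

\begin{lemma}\label{lem:volume}
In any ball of radius $R$ in the space of symmetric $k\times k$ matrices, the matrices with gap less than $\eta$ have volume at most $C_{k,R}\,\eta$.
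\end{lemma}
\begin{proof}
In terms of the eigenvalues $x_1<\dots<x_k$ and the eigenvectors, Lebesgue measure is proportional to $\prod_{j<l}(x_l-x_j)\,dx$ times Haar measure. For $t\in[0,1]$, the shift $x_j\mapsto x_j+jt$ thus does not decrease volume. It adds $t$ to the gap and moves the matrix by a bounded amount. The images of our set for $t=0,\eta,2\eta,\ldots\le1$ are disjoint and lie in a ball of bounded radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(4)]
By (2), we may assume $n\ge3$ and consider only $\lambda_1,\dots,\lambda_{n-1}$. Fix an integer $m$, on which the $O$ and $o$ terms below may depend. Let $\ell_{rs}$, $r\le s$, be independent and uniform on $\{0,\dots,m-1\}$. Form $A'$ by adding to $A$, for each $r\le s$, exactly $\ell_{rs}$ uniformly chosen missing edges between $G_r$ and $G_s$. Whp the new edges form a matching with ordinary endpoints. Let $W'$ hold the weights of $A'$, and keep $y=y(A,\nu)$.

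\emph{The laws of $(A',y)$ and $(A,y)$ are within $o(1)$ in total variation.} Given $\phi$, both graphs are uniform conditionally on their numbers of edges between each pair of communities. For $A$ these numbers are independent binomials with diverging variances. So $(\phi,A')$ and $(\phi,A)$ are close in law, and it remains to compare $(A',y)$ with $(A',y(A',\nu))$. They are equal if $\sigma=0$. Otherwise, note that $y=y(A',\nu')$, where $\nu'=\nu$ except that, for each new edge $ij$ taken in both orders,
\[
\nu_i'-\nu_i=\big[f(y_i-y_j)-(w_i'-w_i)(\nu_i-\Omega)\big]/w_i' .
\]
Apply Lemma~\ref{lem:shift} to $\Delta=\Gamma(\nu'-\nu)/\sigma$, conditionally on $(\phi,A,A')$. Its derivative has $O(1)$ nonzero rows, each of norm $O(1/d)$. Each node is an endpoint with probability $O(1/N)$, so by~\eqref{eq:second} the average of $\E_\xi\|\Delta\|^2$ over the new edges is $O(d^{-2})$. This proves the claim.

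\emph{The slow eigenvalues of $H(A',y)$.} Put $\sS=W^{1/2}HW^{-1/2}$, $\hat V=(W/d)^{1/2}V$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_{n-1})$. Then $\hat V$ has orthonormal columns and entries $O(N^{-1/2})$, and $\sS\hat V=\hat V\Lambda$. The matrix $H(A',y)$ is similar to
\[
\sS'=F(\sS+W^{-1/2}ZW^{-1/2})F,\qquad F=W^{1/2}W'^{-1/2},
\]
where $Z$ is the Laplacian of the new edges with weights $\cos(y_i-y_j)$. The diagonal matrix $F-\Id=-\frac12W^{-1}(W'-W)+O(d^{-2})$ is supported on the endpoints. It follows that $\|\sS'-\sS\|=O(1/d)$, that $\|(\sS'-\sS)\hat V\|=O(1/(d\sqrt N))$, and that
\[
\hat V^T\sS'\hat V=\Lambda+\frac1dV^T\big(Z-\lambda(W'-W)\big)V+o\Big(\frac1{Nd}\Big).
\]
If the two diagonal blocks of a symmetric matrix have spectra at distance at least $\delta$, then deleting the off-diagonal block $Y$ moves each eigenvalue by at most $\|Y\|^2/\delta$~\cite{Mathias}. For the splitting given by $\hat V$, this error is $O(1/(Nd^2))$. By (3) and~\eqref{eq:ordinary}, the slow eigenvalues of $Nd\,H(A',y)$ are thus within $o(1)$ of the eigenvalues of
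\begin{equation}\label{eq:effective}
Nd\,\Lambda+\sum_{r\le s}\ell_{rs}Q_{rs},\qquad Q_{rs}=(\bu_r-\bu_s)(\bu_r-\bu_s)^T-\chi\lambda(\bu_r\bu_r^T+\bu_s\bu_s^T).
\end{equation}
Here $\chi=0$ for uniform coupling and $\chi=1$ for normalized coupling.

\emph{Conclusion.} A quadratic form that vanishes on all edge vectors of a simplex is zero. Also $Q_{rr}=-2\chi\lambda\bu_r\bu_r^T$. Hence, for either value of $\chi$, the $Q_{rs}$ span the symmetric matrices. Condition on $(\phi,A,\omega)$, which is independent of $\ell$. Add independent uniform variables on $[0,1)$ to the $\ell_{rs}$, which moves the eigenvalues of~\eqref{eq:effective} by at most $C$, and divide the matrix by $m$. The result has a bounded density supported in a ball of bounded radius, with bounds independent of $m$ and $N$. By Lemma~\ref{lem:volume}, the gap of~\eqref{eq:effective} is at most $2$ with probability at most $C/m$. By the first step, (4) fails with probability at most $C/m+o(1)$, and $m$ is arbitrary.
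\end{proof}

\subsection{Transient Regime}\label{apx:transient}

\begin{proof}[Proof of Theorem~\ref{thm:transient}]
If $\sigma=0$, then $\Omega=\mu_1/\Gamma$. Otherwise $\Omega$ is Gaussian given $(\phi,A)$, with standard deviation at least $\sigma/(\Gamma\sqrt N)$. In both cases $1/(\kappa N)\le|\Omega|\le1$ whp. We now fix $(\phi,A,\omega)$ with $A$ admissible and Theorem~\ref{thm:modes} in force, so that only $\theta^0$ is random.

\emph{Contraction.} Choose the lift so that $\Theta(\tau)$ has diameter at most $\vartheta$, which does not affect $\dot\Theta$. Let $x(t)$ be the $w$-orthogonal projection of $\Theta(t)-y$ onto $\mathcal X=\{x:\langle x,\one\rangle_w=0\}$. The $w$-weighted mean phase has velocity $\Omega$, so with $u_{ij}=(x_j-x_i)/2$,
\[
\dot x_i=\frac1{w_i}\sum_jA_{ij}k_{ij}(x_j-x_i),\qquad k_{ij}=k_{ji}=\cos(y_j-y_i+u_{ij})\frac{\sin u_{ij}}{u_{ij}} .
\]
As long as $x$ has diameter at most $(\vartheta+\pi)/2$, we have $k_{ij}\ge c$. By the maximum principle, the diameter does not increase after time $\tau$. Then~\eqref{eq:poincare} gives
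\begin{equation}\label{eq:contract}
\|x(t)\|\le C\sqrt N\,e^{-c(t-\tau)}\qquad(t\ge\tau).
\end{equation}

\emph{Expansion near the steady state.} Write the equation as $\dot x=-Hx+R(x)$ on the complexification of $\mathcal X$. The map $R$ is entire, and for $\|x\|\le1$,
\[
\|R(x)\|\le\frac Cd\sum_{i,j}A_{ij}|x_i-x_j|^2\le C\|x\|^2 .
\]
Consider a solution with $x(0)=z$, where $\|z\|\le\rho_0$ for a small constant $\rho_0$. It satisfies $\|x(t)\|_w\le e^{-(\lambda-\delta)t}\|z\|_w$. As $\lambda\ge6\delta$, we get $\|R(x(t))\|\le C\|z\|^2e^{-(\lambda+4\delta)t}$. Therefore
\[
g_k(z)=\langle z,v_k\rangle_w+\int_0^\infty e^{\lambda_kt}\langle R(x(t)),v_k\rangle_w\,dt\qquad(1\le k<n)
\]
is holomorphic and equals $\langle z,v_k\rangle_w+O(\|z\|^2)$. By Cauchy's estimates, on a smaller ball of constant radius its gradient has norm at least $c$ and its Hessian has norm at most $C$. Duhamel's formula and $\lambda_n\ge\lambda+3\delta$ give
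\[
x(t)=\sum_{k=1}^{n-1}g_k(z)e^{-\lambda_kt}v_k+O(e^{-(\lambda+3\delta)t}).
\]
Inserting this into the differential equation,
\begin{equation}\label{eq:expansion}
\dot x(t)=-\sum_{k=1}^{n-1}\lambda_kg_k(z)e^{-\lambda_kt}v_k+O(e^{-(\lambda+3\delta)t}).
\end{equation}

\emph{Lower bound on the amplitudes.} Fix $k$ and an integer $m\ge0$. Let $\mathcal D$ be the set of initial conditions with $\tau\le m$, and let $t_1=m+C_1\log(\kappa N)$. By~\eqref{eq:contract}, we can choose $C_1\ge1$ so that $\|x(t_1)\|\le1/N$ on $\mathcal D$.

The first two derivatives of the vector field~\eqref{eq:kuramoto} have operator norm at most $C$ everywhere. By Gr\"onwall's inequality, the derivative of the time-$t_1$ flow, its inverse, and the second derivative all have norm at most $e^{Ct_1}$. So $\Psi(\theta^0)=g_k(x(t_1))$ is smooth on the $e^{-Ct_1}$-neighborhood of $\mathcal D$ in the torus. There, its gradient has norm at least $e^{-Ct_1}$ and its Hessian has norm at most $e^{Ct_1}$.

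Since $N\le e^{t_1}$, there are constants $C_2,C_3$ such that $\mathcal D$ is covered by the sets $\mathcal D_j$, $j\in[N]$, defined as follows. A point of $\mathcal D$ lies in $\mathcal D_j$ if $|\partial_j\Psi|\ge e^{-C_2t_1}$ on the segment of radius $e^{-C_3t_1}$ around it in the $j$th direction. Fix all coordinates except the $j$th, and cut the remaining circle into at most $7e^{C_3t_1}$ arcs of length at most $e^{-C_3t_1}$. On an arc that meets $\mathcal D_j$, the function $\Psi$ is monotone, and $\{|\Psi|\le\eta\}$ has length at most $2\eta e^{C_2t_1}$. The density of $\theta_j^0$ is at most $N$, so summing over the arcs and over $j$ gives
\[
\Prob(\tau\le m,\ |\Psi|\le\eta)\le e^{Ct_1}\eta .
\]
Take $\eta=e^{-(C+1)t_1}$ and sum over $k$ and $m$. Whp, for $m=\lceil\tau\rceil$ we then have $|g_k(x(t_1))|\ge e^{-(C+1)t_1}$ for every $k$. For this $m$ we have $t_1\le Ct_*$. The theorem follows from~\eqref{eq:expansion} started at time $t_1$, with $c_k=-\lambda_ke^{\lambda_kt_1}g_k(x(t_1))$.
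\end{proof}

\subsection{Transient Lead Matrices}\label{apx:main}

For $0\le k,l<n$, let
\[
\sK_{kl}=\frac12\int_0^h\!\!\int_0^h\sgn(t-s)\,e^{-\lambda_ks-\lambda_lt}\,ds\,dt,
\]
and let $\sK'$ be the $(n-1)\times n$ matrix obtained by deleting the row $k=0$.

\begin{lemma}\label{lem:pfaffian}
Assume parts (2) and (4) of Theorem~\ref{thm:modes}, and let $1\le h\le N$. Then all $n-1$ singular values of $\sK'$, and all $|\sK_{k0}|$ with $k\ge1$, are at least $N^{-C}$.
\end{lemma}
\begin{proof}
Let $\mathcal I\subseteq\{0,\dots,n-1\}$ have even size $m$, and let $\sK_{\mathcal I}$ be the corresponding principal submatrix. De Bruijn's formula~\cite{dB} states that
\[
\Pf(2\sK_{\mathcal I})=\int_{0<t_1<\dots<t_m<h}\det\big(e^{-\lambda_kt_j}\big)_{k\in\mathcal I,\,j\in[m]}\,dt .
\]
By the Harish-Chandra--Itzykson--Zuber formula~\cite{IZ}, the determinant is a nonzero constant, depending only on $m$, times
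\[
\prod_{k<l\text{ in }\mathcal I}(\lambda_l-\lambda_k)\,\prod_{i<j}(t_j-t_i)\int_{\mathrm U(m)}\exp\big(-\tr(\diag(\lambda_k)_{k\in\mathcal I}\,O\diag(t_j)\,O^*)\big)\,dO .
\]
It therefore has constant sign. Restricting the integral to $t_m<1$ gives
\[
|\Pf(\sK_{\mathcal I})|\ge c\prod_{k<l\text{ in }\mathcal I}(\lambda_l-\lambda_k)\ge N^{-C}.
\]
As $\det=\Pf^2$ and the entries are at most $N^2$, all singular values of $\sK_{\mathcal I}$ are at least $N^{-C}$. For the first claim, take $\mathcal I=\{1,\dots,n-1\}$ if $n$ is odd and $\mathcal I=\{0,\dots,n-1\}$ if $n$ is even. For the second, take $\mathcal I=\{0,k\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemma~\ref{lem:adm} and Theorems~\ref{thm:modes} and~\ref{thm:transient}. We also assume that $S$ contains $(1/n+o(1))M$ ordinary nodes of each community, which holds whp. These events do not depend on $T$, $h$ or $\hat L$. We write $\lesssim$ for an inequality up to a factor $e^{Ct_*}$, which absorbs powers of $N$.

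\emph{Removing the leading error.} For vector functions on $[T,T+h]$, put
\[
[X,Y]=\frac12\iint\sgn(t-s)X(s)Y(t)^T\,ds\,dt,\qquad\mom(X)=\int(T+h/2-s)X(s)\,ds .
\]
Then $[X,\one]=\mom(X)\one^T=-[\one,X]^T$. The lead matrix is the $S\times S$ submatrix of $[\dot\Theta,\dot\Theta]$, where $\dot\Theta=\Omega\one+X+\cE$ and $X(t)=\sum_kc_ke^{-\lambda_kt}v_k$. The error $\Omega[\cE,\one]$ may be larger than the singular values that we need. We cancel it by tilting the slow modes slightly.

Let $\hat c_k=c_ke^{-\lambda_kT}$. For large $N$ we have $|\lambda_k-\lambda|\le\delta/5$, so
\[
e^{-(\lambda+\delta/5)T}\lesssim|\hat c_k|\lesssim e^{-(\lambda-\delta/5)T}.
\]
By Lemma~\ref{lem:pfaffian}, the vector $\mom(X)=\sum_k\hat c_k\sK_{k0}v_k$ has norm $\gtrsim e^{-(\lambda+\delta/5)T}$. Define
\[
\cR=\Id+\frac{\mom(\cE)\mom(X)^T}{\|\mom(X)\|^2},\qquad\tilde X=\cR X,\qquad\tilde\cE=X+\cE-\tilde X .
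\]
Then $\|\cR-\Id\|\lesssim e^{-14\delta T/5}$, and $\|\tilde\cE\|\lesssim e^{-(\lambda+13\delta/5)T}$ on the window. By construction $\mom(\tilde\cE)=0$, so
\[
[\dot\Theta,\dot\Theta]=[\Omega\one+\tilde X,\Omega\one+\tilde X]+[\tilde X,\tilde\cE]+[\tilde\cE,\tilde X]+[\tilde\cE,\tilde\cE].
\]
The last three terms have norm $\lesssim e^{-2(\lambda+\delta)T}$. So does $\hat L-L^{T,h}$, since $\lambda+\delta<1$. Let $\tilde V$ consist of the rows of $\cR V$ indexed by $S$. We obtain
\begin{equation}\label{eq:factor}
\|\Pi\hat L-L_0\|\lesssim e^{-2(\lambda+\delta)T},\qquad L_0=(\Pi\tilde V)\,\diag(\hat c)\,\sK'\,\diag(\Omega,\hat c)\,(\one,\tilde V)^T .
\end{equation}

\emph{Singular vectors.} For large $K$ we have $\|\cR-\Id\|\le1/N$, so the rows of $\sqrt N\tilde V$ are $\bmm_i+o(1)$, uniformly in $i\in S$. By~\eqref{eq:simplex} and~\eqref{eq:ordinary}, their mean is $o(1)$ and their second moment matrix is $\Id+o(1)$. Hence $\Pi\tilde V$ and $(\one,\tilde V)$ are injective, with singular values at least $c/\sqrt N$. With Lemma~\ref{lem:pfaffian} and $|\Omega|\ge e^{-t_*}$, this shows that $L_0$ has rank $n-1$, that its range is that of $\Pi\tilde V$, and that its least nonzero singular value is $\gtrsim e^{-(2\lambda+\delta)T}$.

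For large $K$, the error in~\eqref{eq:factor} is at most $1/N$ times this singular value. The range of $U$ is then within angle $O(1/N)$ of the range of $\Pi\tilde V$. Consequently there is an orthogonal matrix $O$ such that
\[
\max_{i\in S}\|O\bx_i-\bmm_i\|=o(1).
\]

\emph{Clustering.} Taking one ordinary node of each community as medoids costs $o(M)$, by~\eqref{eq:ordinary}. Each $\bu_r$ has $(1/n+o(1))M$ of the points $O\bx_i$ within distance $o(1)$. So, after relabeling, the optimal medoids satisfy $O\bx_{i_r}=\bu_r+o(1)$. Since
\[
\|\bmm_i-\bu_s\|^2-\|\bmm_i-\bu_r\|^2=\frac{2n(d_{ir}-d_{is})}{d_i-\lambda w_i},
\]
for any fixed $\eta>0$ and large $N$, a node $i\in G_r$ is classified correctly unless $d_{ir}-d_{is}\le\eta\log N$ for some $s\ne r$. Given labels with the community sizes of Appendix~\ref{apx:graph},
\[
\E\,(a/b)^{(d_{is}-d_{ir})/2}\le\exp\Big(|G_s|\,q\big(\sqrt{a/b}-1\big)+(|G_r|-1)\,p\big(\sqrt{b/a}-1\big)\Big)=N^{-I+o(1)} .
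\]
The expected number of exceptional nodes in $S$ is thus at most $MN^{-I+\eta\log(a/b)/2+o(1)}$. Choose $\eta$ with $\eta\log(a/b)<\epsilon$ and apply Markov's inequality.
\end{proof}

\subsection{Converse}\label{apx:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $\alpha'\in(I,\alpha)$, a set $S'\subseteq S$ of size $\lfloor N^{\alpha'}\rfloor$, and a small $\eta>0$. Reveal all labels outside $S'$ to the estimator. Let $k=\lceil\sqrt{ab}\log N/n\rceil$. Call $i\in S'\cap G_r$ \emph{deceptive} if it has exactly $k$ neighbors in $G_r\setminus S'$, exactly $k+\lceil\eta\log N\rceil$ neighbors in $G_{r+1}\setminus S'$, and no neighbor in $S'$. Labels are taken modulo $n$.

Given $\phi$, the first two conditions are independent for different $i$. By Stirling's formula they hold with probability at least $N^{-I-C\eta}$, when the community sizes are as in Appendix~\ref{apx:graph}. The third depends on other edges, and it fails with probability $o(1)$ since $\alpha'<1$. After increasing $C$, there are therefore whp at least $m=N^{\alpha'-I-C\eta}$ deceptive nodes.

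As a function of the labels, the likelihood of $A$ is proportional to
\[
\Big(\frac{p(1-q)}{q(1-p)}\Big)^{e(\phi)}\Big(\frac{1-p}{1-q}\Big)^{\sum_r\binom{|G_r|}2},
\]
where $e(\phi)$ counts the edges within communities. Move any $j\ge1$ deceptive nodes, each from its community $r$ to $r+1$. Then $e(\phi)$ grows by at least $j\eta\log N$. The second exponent changes by $O(j(N^{2/3}+j))=o(jN)$, which changes the second factor by $e^{o(j\log N)}$. Whp $\|\xi\|_\infty\le2\sqrt{\log N}$, so the likelihood of $\omega$ changes by a factor $e^{O(j\sqrt{\log N})}$. That of $\theta^0$ does not change. Every such move thus increases the posterior probability, and whp the true labeling of $S'$ has posterior probability at most $2^{-m}$.

At most $n!(nN)^\ell$ labelings of $S'$ are within $\ell$ errors of the estimate. So the probability of making at most $\ell$ errors is at most $n!(nN)^\ell2^{-m}+o(1)$. This tends to zero for $\ell=m/\log^2N$. Take $\alpha'$ close to $\alpha$ and $\eta$ small.
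\end{proof}

\begin{remark}\label{rem:J}
Consider uniform coupling with $J<1<\varrho$. The count of deceptive nodes can be repeated for nodes with exactly $\lceil x\log N\rceil$ neighbors, where $x<b$ is close to $b$. It shows that whp some node has $d_i\le(\lambda-c)d$. Testing $H$ on that node gives $\lambda_1\le\lambda-c+o(1)$. The proofs of Theorem~\ref{thm:modes}(1) and of~\eqref{eq:quasi} do not use $J>1$. By~\eqref{eq:quasi}, $v_1$ is then asymptotically orthogonal to every block vector. So the constant $1$ in the condition $J>1$ cannot be lowered in Theorem~\ref{thm:modes}. A related localization effect for spectral clustering is described in~\cite{KK}.
\end{remark}

\subsection{Information in the Steady State}\label{apx:steady}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
Here the $o(\cdot)$ terms are in probability, and for vectors they refer to the Euclidean norm. Let $\bar\mu=\frac1n\sum_r\mu_r$ and $m_r=(\mu_r-\bar\mu)/\lambda$. Let $m_\phi=(m_{\phi(i)})_i$ and $Y^0=m_\phi+\sigma\xi$.

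\emph{The value $\mathsf a$ is attained.} We have $\sP Y^0=\beta m_\phi+o(\sqrt N)$ and $\Gamma\Omega=\bar\mu+o(1)$. By~\eqref{eq:adm}, \eqref{eq:deg} and the independence of $\xi$ from $(\phi,A)$, both $(D-A)Y^0$ and $\Gamma W(\nu-\Omega\one)$ equal $d(\omega-\bar\mu\one)+o(d\sqrt N)$. Since $\|Y^0\|_\infty=o(\Gamma)$, so does $\Gamma\cF_A(Y^0/\Gamma)$. The mean of $Y^0$ is $o(1)$, so~\eqref{eq:mono} gives
\begin{equation}\label{eq:mixture}
\Gamma y=Y^0+o(\sqrt N).
\end{equation}
Assigning $i$ to a community whose $m_r$ is nearest to $\Gamma y_i$, with ties broken in a fixed way, thus has agreement at least $\mathsf a-o(1)$.

\emph{Removing the influence of one oscillator.} The error in~\eqref{eq:mixture} could still carry information. To exclude this, we compare with a system in which oscillator $1$ receives input but sends none. By~\eqref{eq:poincare}, an admissible graph stays connected when node $1$ is deleted. Let $(\tilde y_j)_{j\ne1}$ and $\tilde\Omega$ solve~\eqref{eq:lock} on this smaller graph, with its own weights $\tilde w_j$. Define $\tilde y_1$ by $\psi(\Gamma\tilde y_1)=\omega_1$, where $\psi$ is the increasing bijection
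\[
\psi(Y)=\Gamma\tilde\Omega+\frac\Gamma{w_1}\sum_jA_{1j}f(Y/\Gamma-\tilde y_j).
\]
Up to adding a constant to $y$, the pair $(y,\Omega)$ at frequencies $\nu$ equals the pair $(\tilde y,\tilde\Omega)$ at frequencies $\nu'$, where $\nu_1'=\nu_1$ and
\[
\nu_j'-\nu_j=A_{1j}\big[(w_j-\tilde w_j)(\nu_j-\Omega)-f(y_j-y_1)\big]/\tilde w_j\qquad(j\ne1).
\]
Apply Lemma~\ref{lem:shift} to $\Delta=\Gamma(\nu'-\nu)/\sigma$, conditionally on $(\phi,A)$ with $A$ admissible. Its derivative has $O(d)$ nonzero rows of norm $O(1/d)$, so $\eta^2=O(1/d)$. Also
\[
\|\Delta\|^2\le\frac{C\Gamma^2}{d^2}\sum_jA_{1j}\big(\nu_j^2+\Omega^2+y_j^2+y_1^2\big).
\]
The nodes are exchangeable, so in expectation we may average this bound over the choice of node $1$. By~\eqref{eq:second}, the result is $O(1/d)$. Hence $(\phi,A,y,\Omega)$ and $(\phi,A,\tilde y,\tilde\Omega)$, with phases taken modulo constants, are within $o(1)$ in total variation.

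\emph{The label of one oscillator.} Let $r=\phi(1)$. By~\eqref{eq:mixture} and $\|y\|_\infty=o(1)$, we have $\Gamma Af(y)/d=\beta m_\phi+o(\sqrt N)$, with $f$ applied entrywise. By exchangeability, the first entry is $\beta m_r+o(1)$. This statement, together with $\|y\|_\infty=o(1)$ and $\Gamma\Omega=\bar\mu+o(1)$, transfers to $(\tilde y,\tilde\Omega)$ by the previous step. The two normalizations of the phases differ by $y_1/(N-1)=o(1/\Gamma)$, which is negligible. Since $d_1=(1+o(1))d$, we obtain
\[
\psi(0)=\bar\mu-\beta m_r+o(1)=\mu_r-m_r+o(1),\qquad\psi'=1+o(1)\ \text{ locally uniformly}.
\]
The function $\psi$ does not involve $\xi_1$. Given everything except $\xi_1$, the variable $Y=\Gamma\tilde y_1$ therefore has density $\varphi_\sigma(\psi(Y)-\mu_r)\psi'(Y)$. By Scheff\'e's lemma, this is within $o(1)$ of $\varphi_\sigma(Y-m_r)$ in $L^1$.

The collection $\big((\tilde y_j,\phi(j))_{j\ne1},\tilde\Omega\big)$ is independent of $\phi(1)$. So, up to $o(1)$ in total variation, the data consist of this irrelevant collection and one independent sample from $\mathcal N(m_{\phi(1)},\sigma^2)$. Any guess of $\phi(1)$ from $(y,\Omega)$ and all other labels is thus correct with probability at most $\mathsf a+o(1)$. The same holds for every node.

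\emph{The permutation.} Given an estimator, draw $\lfloor\sqrt N\rfloor$ nodes at random and choose the permutation of labels that fits these nodes best. By Hoeffding's inequality, its agreement on $[N]$ is within $o(1)$ of that of the best permutation. For a node outside the sample, the permuted estimate is a guess based on $(y,\Omega)$ and the other labels. The expected agreement is therefore at most $\mathsf a+o(1)$.
\end{proof}

\end{document}
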